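# The efficiency of orthogonally invariant rational iterations is governed by matrix multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how efficient, in Ostrowski's sense, a local method for smooth strongly convex minimization in $n$ variables can be when its linear algebra is counted. A method may use rational operations, comparisons and unlimited memory. A gradient costs $Q_{\rm g}$ and a Hessian costs $Q_{\rm H}$, where $n^2\le Q_{\rm g}\le Q_{\rm H}\le nQ_{\rm g}$. We prove that every such method whose evaluation points commute with rotations of the variables has efficiency $O\big(\ln n/(\underline R(n)+Q_{\rm H})\big)$, where $\underline R(n)$ is the border rank of $n\times n$ matrix multiplication. Consequently the optimal efficiency in this class is $n^{o(1)}/(n^\omega+Q_{\rm H})$, where $\omega$ is the exponent of matrix multiplication. When $Q_{\rm H}=\mu nQ_{\rm g}$ with $\mu$ fixed, we show without the invariance assumption that the logarithmic advantage of Newton-PCG methods over Newton's method is optimal up to a constant factor.

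**Keywords:** unconstrained optimization, Newton's method, efficiency, lower bound, matrix multiplication, border rank.

## 1 Introduction

Consider the local solution of

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $\nabla^2f$ is Lipschitz continuous and positive definite. The efficiency of an iteration, in the sense of Ostrowski [1], is the logarithm of its order divided by its cost. Its reciprocal is proportional to the work needed to double the number of correct digits.

Newton's method pays for one Hessian and one factorization per doubling. It is better to reuse a factorization, either in chord steps [2, 3] or as a preconditioner for conjugate gradients [4]. Deng, Zhang and Zhong [5] analyzed such a Newton-PCG method under the standard assumptions, and obtained an advantage over Newton's method that grows at least like $\ln n/\ln2$.

This leaves open whether the factorization is needed at all. A dense Hessian has only $n^2$ entries, the Newton equation need only be solved approximately, and successive Hessians agree to more and more digits. One might therefore hope to double the number of correct digits with about $n^2$ operations.

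Two kinds of earlier work bear on this question.

(1) *Bounds that count evaluations.* These include bounds on the order of root-finding methods [6, 7], on matrix-vector products [8, 9], and on the trade-off between gradients and Hessians [10]. They treat arithmetic as free, so they cannot distinguish $n^2$ from $n^3$ once a Hessian is known.

(2) *Bounds that count arithmetic.* Kung [11] bounded the multiplicative efficiency of scalar rational iterations. Inversion and determinants are known to be as hard as matrix multiplication [12, 13], and Andrews [14] proved this for every nonzero polynomial in a determinantal ideal. His result is relevant to exact solvers, which must divide by a multiple of the determinant. An approximate solver need not divide at all. The hardness results of Bafna and Vyas [15] for approximate solvers rest on conjectures about computing the rank.

To our knowledge, none of this work gives a lower bound beyond order $n^2$ on the amortized work per doubling when Hessians are cheap. We relate that work to matrix multiplication. In the model of Section 2, with $n^2\le Q_{\rm g}\le Q_{\rm H}\le nQ_{\rm g}$, every orthogonally invariant method satisfies

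$$\Gamma\le \frac{C\ln n}{\underline R(n)+Q_{\rm H}}\le\frac{C\ln n}{n^\omega+Q_{\rm H}}, \tag{1.2}$$

where $\Gamma$ is its efficiency and $C$ is an absolute constant. The method may have unlimited memory, need not be stationary, and may compute its points by any rational algorithm.

The logarithm in (1.2) has a precise meaning. Let $Q_{\rm g}=Q_{\rm H}=n^2$, and suppose that matrices can be multiplied in $O(n^\beta)$ operations, with $\beta>2$. Reusing the Hessian then gives efficiency of order $\ln n/n^\beta$. By (1.2), an invariant method that beats this by an unbounded factor would prove $\underline R(n)=o(n^\beta)$.

The result has three limits. It is a reduction, since no superquadratic lower bound on $\underline R(n)$ is known. The model has no square roots. Finally, the term $\underline R(n)$ is proved only for invariant methods, while the term $Q_{\rm H}$, which comes from a standard kind of counting argument, holds for all methods.

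The main step is Theorem 3.7. It says that a cheaply computable function of a symmetric matrix, if it does not depend on the coordinate frame, has second derivatives of low degree along many lines. The solution of the Newton equation does not have this property, even approximately.

Several tools are borrowed. Degenerating a computation along a group action follows Andrews and Forbes [14, 16], and Borel fixed points were used for border rank in [17]. Lemma 3.4 is a variant of the truncation arguments in [12, 13]. The linearity of the fibres in Lemma 3.6 is classical [18]. Constructing a hard function by successive perturbations goes back at least to [6].

Section 2 defines the model. Section 3 studies rational approximations to the solution of the Newton equation. Section 4 proves (1.2). Section 5 gives a concrete algorithm and compares the efficiencies, and Section 6 concludes.

## 2 An algorithm model

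Norms are Euclidean or spectral. Let $\mathcal F$ be the set of $f\in C^2(\mathbb R^n)$ with

$$\tfrac14I\preceq\nabla^2f(x)\preceq2I,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le\|x-y\|,$$

and let $x^*$ denote the minimizer of $f$. Throughout, $n^2\le Q_{\rm g}\le Q_{\rm H}\le nQ_{\rm g}$. The minimum charge $n^2$ is the cost of one dense matrix-vector product.

**Definition 2.1.** Method. A *method* in dimension $n$ is a rooted tree of instructions, possibly infinite. Initially the coordinates of a point $x^0$ are available. Each node does one of the following, and its results remain available.

(1) It forms an affine combination of available values with fixed real coefficients, at cost $0$.

(2) It multiplies or divides two available values, at cost $1$.

(3) It branches three ways on the sign of an available value, at cost $1$.

(4) At a point whose coordinates are available, it evaluates either $f,\nabla f$ at cost $Q_{\rm g}$, or $f,\nabla f,\nabla^2f$ at cost $Q_{\rm H}$.

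The root is an evaluation at $x^0$. A run ends at a leaf or at a division by zero. We write $x^0,x^1,\dots$ for the points of evaluation, and $W_k$ for the cost spent before the evaluation at $x^k$.

**Definition 2.2.** Invariance. For $U\in SO(n)$ put $f^U(x)=f(U^Tx)$. A method is *invariant* if, for all $f\in\mathcal F$, $x^0$ and $U$, the points of its run on $(f^U,Ux^0)$ are $Ux^0,Ux^1,\dots$, where $x^0,x^1,\dots$ are the points of its run on $(f,x^0)$.

Only the points are constrained. Intermediate values, branches and costs may depend on the coordinates, so pivoting and fast matrix multiplication are allowed. The class contains Newton's and Shamanskii's methods, Newton-CG, Newton-PCG with an earlier Hessian as preconditioner, and Broyden-class methods with unit steps started from a multiple of the identity. It contains the algorithm of [5] once the unit vector in its difference quotient is replaced by a rationally scaled vector. It does not contain methods with incomplete-factorization preconditioners.

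**Definition 2.3.** Efficiency. With $\ln^+t=\ln\max\{t,1\}$, put

$$\Gamma(f,x^0)=\limsup_{k\to\infty}\frac{\ln^+\ln^+\big(1/\|x^k-x^*\|\big)}{W_k}.$$

If some $x^k$ equals $x^*$, put $\Gamma(f,x^0)=\infty$. For any other finite run, put $\Gamma(f,x^0)=0$. The efficiency of the method is

$$\Gamma=\lim_{\delta\downarrow0}\ \inf\{\Gamma(f,x^0): f\in\mathcal F,\ \|x^0-x^*\|\le\delta\}.$$

If a subsequence of the points has order $\varrho>1$ and costs at most $Q$ per term, then $\Gamma(f,x^0)\ge\ln\varrho/Q$. Hence an upper bound on $\Gamma(f,x^0)$ also bounds the subsequence measure used in [5].

The *rank* of a complex trilinear form is the least number of products of three linear forms that sum to it. Its *border rank* is the least $s$ such that it is a limit of forms of rank at most $s$. Border rank does not increase under linear substitutions in the three arguments, and the forms of border rank at most $s$ make up a closed algebraic set. Let $\underline R(n)$ be the border rank of $\operatorname{tr}(ABY)$ on $n\times n$ matrices. We use the following facts [13, Chapter 15]:

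$$\underline R(n)\ge n^\omega\ge n^2,\qquad \underline R(ab)\le a^3\underline R(b). \tag{2.1}$$

Also, for each $\beta>\omega$, real matrices can be multiplied in $O(n^\beta)$ arithmetic operations.

## 3 Rational approximations to the Newton equation

Assume $n\ge48$, and put

$$r=\lfloor n/48\rfloor,\qquad m=16r,\qquad N=m(m+1)/2.$$

Let $\mathrm{Sym}_n$ be the space of complex symmetric $n\times n$ matrices. Define $n\times m$ matrices, with row blocks of sizes $m,m,m,n-3m$, by

$$P=\begin{pmatrix}I\\ \mathrm iI\\0\\0\end{pmatrix},\qquad Z=\begin{pmatrix}0\\0\\I\\0\end{pmatrix}.$$

Then

$$P^TP=0,\qquad P^TZ=0,\qquad Z^TZ=I. \tag{3.1}$$

For $X\in\mathrm{Sym}_m$ write $\widehat X=PXP^T$. We also put

$$H_0=\operatorname{diag}(\tfrac12I_m,I_{n-m}),\qquad \psi(H)=e_1^TH^{-1}e_1 .$$

Thus $\psi$ is one coordinate of the solution of a Newton equation.

**Definition 3.1.** Flatness. A rational function $\varphi$ on $\mathrm{Sym}_n$ is *flat at $H$* if it is regular at $H$ and there is a subspace $\mathcal N\subset\mathrm{Sym}_m$ of codimension at most $4mr-m$ such that

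$$D^{N+2}\varphi(H)[\underbrace{\widehat X,\dots,\widehat X}_{N},\widehat Y,\widehat Y]=0\qquad(X\in\mathcal N,\ Y\in\mathrm{Sym}_m). \tag{3.2}$$

It is *flat* if it is flat at every point of a nonempty Zariski open set.

We first show that flat functions cannot approximate $\psi$ too well. We then show that cheap computations produce flat functions.

**Lemma 3.1.** If $H$ is real symmetric and $\|H-H_0\|\le1/20$, then $\psi$ is not flat at $H$.

**Proof.** Put $J=P^TH^{-1}P$ and $b=P^TH^{-1}e_1$. At $H_0$ these equal $I$ and $2e_1$. Since $\|H^{-1}-H_0^{-1}\|\le2/9$ and $\|P\|^2=2$, the matrix $J$ is invertible and $b\ne0$. For small $V\in\mathrm{Sym}_m$, the Neumann series gives

$$\psi(H+\widehat V)=\psi(H)+\sum_{j\ge1}(-1)^j\,b^TV(JV)^{j-1}b. \tag{3.3}$$

Suppose that (3.2) holds for $\psi$, and let $\mathcal N'=\{X\in\mathcal N:Xb=0\}$. The codimension of $\mathcal N'$ is at most $4mr=m^2/4<N/2$.

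Take $V=\tau X+\sigma Y$ with $X\in\mathcal N'$. In a nonzero term of (3.3), the first and last factors $V$ must both contribute $Y$. So the coefficient of $\tau^N\sigma^2$ is

$$(-1)^N(Yb)^T(JX)^NJ\,(Yb).$$

This vanishes for all $Y$. The vector $Yb$ ranges over $\mathbb C^m$ and $(JX)^NJ$ is symmetric, so $(JX)^N=0$. Therefore $\operatorname{tr}(JXJX)=0$ on $\mathcal N'$.

This quadratic form is nondegenerate on $\mathrm{Sym}_m$, because $J$ is invertible. It cannot vanish on a subspace of dimension greater than $N/2$, which is a contradiction. □

Let $\mathcal E$ be the set of real symmetric $n\times n$ matrices of norm at most $1$, with the uniform probability measure. We use the inequality of Brudnyi and Ganzburg [19]. If $a$ is a real polynomial of degree at most $d$, $K\subset\mathbb R^\nu$ is a convex body, and $K'\subset K$ has relative measure $\eta>0$, then

$$\max_K|a|\le(4\nu/\eta)^d\sup_{K'}|a|. \tag{3.4}$$

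It extends to complex polynomials by applying it to $\operatorname{Re}(e^{\mathrm i\theta}a)$.

**Lemma 3.2.** For each $\Delta\ge1$ there is $t_0=t_0(n,\Delta)>0$ with the following property. Let $\varphi$ be flat and a quotient of polynomials of degree at most $\Delta$. Let $H$ be real symmetric with $\|H-H_0\|\le1/40$, and let $0<t\le t_0$. Then

$$\Pr_{E\in\mathcal E}\big\{|(\varphi-\psi)(H+tE)|\le t^{N+4}\big\}\le4n^2t^{1/(\Delta+n)}.$$

**Proof.** Write $(\varphi-\psi)(H+tE)=a(E)/d(E)$, where $a$ and $d$ have degree at most $\Delta+n$ and $\max_{\mathcal E}|d|=1$. We claim that

$$\max_{\mathcal E}|a|\ge t^{N+3} \tag{3.5}$$

whenever $t$ is smaller than a threshold depending only on $n$ and $\Delta$.

Otherwise there are counterexamples $(\varphi_i,H^{(i)},t_i,a_i,d_i)$ with $t_i\to0$. Passing to a subsequence, we may assume that $H^{(i)}\to H^{(\infty)}$ and that $d_i$ converges to a nonzero polynomial. Then, for large $i$, $|d_i|$ is bounded below on some fixed ball in $\mathcal E$. All norms on polynomials of bounded degree are equivalent, so the derivatives of $a_i/d_i$ of order $N+2$ are $O(t_i^{N+3})$ on this ball.

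The ball is Zariski dense in $\mathrm{Sym}_n$. Hence it contains a point $E^{(i)}$ such that $\varphi_i$ is flat at $H^{(i)}+t_iE^{(i)}$, with a subspace $\mathcal N_i$ of codimension exactly $4mr-m$. By the chain rule,

$$D^{N+2}(\varphi_i-\psi)\big(H^{(i)}+t_iE^{(i)}\big)=O(t_i).$$

A subsequence of the $\mathcal N_i$ converges in the Grassmannian. Its limit shows that $\psi$ is flat at $H^{(\infty)}$, contrary to Lemma 3.1. This proves (3.5).

On the event in the lemma we now have $|a|\le t^{N+4}\le t\max_{\mathcal E}|a|$. The result follows from (3.4). □

**Lemma 3.3.** Suppose that $\varphi(H)$ is computed from constants by arithmetic operations and at most $2r$ products $y\mapsto Hy$, where each $y$ is a vector of earlier values. Then $\varphi$ is flat.

**Proof.** Take $H$ at which no divisor vanishes, and let $y_1,y_2,\dots$ be the vectors that are multiplied by $H$. Let $\mathcal N$ consist of the $X$ with $XP^Ty_i=0$ for all $i$. Its codimension is at most $2mr\le4mr-m$. For $X\in\mathcal N$, every value of the computation is constant along the line $H+\tau\widehat X$.

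Run the computation at $H+\tau\widehat X+\sigma\widehat Y$ and expand in $\sigma$. We claim that, after $i$ products, the coefficient of $\sigma^j$ in each value is a polynomial in $\tau$ of degree at most $ij$, for $j=1,2$. Arithmetic operations preserve this property, since the coefficients of $\sigma^0$ are constant. A further matrix-vector product raises the bounds on the degrees by at most one. The claim follows, and $4r<N$ gives (3.2). □

The next three lemmas prepare the corresponding statement for computations that see the whole matrix.

**Lemma 3.4.** Suppose that a function $\mathfrak F$ is obtained from its variables by affine combinations and $s$ gates. Suppose that each gate applies a holomorphic function to two earlier values. Then, at every point where the gates are defined, $D^3\mathfrak F$ has rank at most $12s$.

**Proof.** Let $\mathcal B$ be the span of the $4s$ bilinear forms $Da\otimes Da'$, where $a$ and $a'$ are arguments of the same gate, possibly equal. For a gate $y=\gamma(a_1,a_2)$ we have

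$$D^2y=\sum\gamma_{ij}\,Da_i\otimes Da_j+\sum\gamma_iD^2a_i .$$

By induction, the second derivative of every value lies in $\mathcal B$.

Differentiate once more. Apart from $\sum\gamma_iD^3a_i$, each term of $D^3y$ is a linear form in one argument times an element of $\mathcal B$ in the other two. By induction, $D^3\mathfrak F$ is a sum of such terms. For each of the three positions of the linear form, these terms can be collected into $4s$ products. □

**Lemma 3.5.** Let $\mathcal V\subset\mathbb C^{m\times m}$ be a subspace of dimension greater than $2m(r-1)$. Then the form $\operatorname{tr}(ABY)$, with $A,B\in\mathbb C^{m\times m}$ and $Y\in\mathcal V$, has border rank at least $\underline R(r)$.

**Proof.** Consider the subspaces of the same dimension for which this border rank is no larger than for $\mathcal V$. They form a nonempty closed subset of a Grassmannian. This subset is stable under $Y\mapsto T_1YT_2$ with $T_1,T_2$ invertible, since $T_1$ and $T_2$ can be absorbed in $B$ and $A$.

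Borel's fixed point theorem [20, Theorem 10.4] states that a connected solvable algebraic group acting on a nonempty projective variety has a fixed point. So our subset contains a subspace that is stable under all upper triangular $T_1$ and lower triangular $T_2$. Such a subspace is spanned by matrix units whose positions form a Young diagram.

A diagram that misses the position $(r,r)$ has at most $2m(r-1)$ cells. Ours therefore contains the leading $r\times r$ block. Restricting $A,B,Y$ to that block gives $r\times r$ matrix multiplication. □

**Lemma 3.6.** Let $p$ be a polynomial on $\mathbb C^N$ whose Hessian $L$ has constant rank near $w$, and let $X\in\ker L(w)$. Then $\nabla p(w+\tau X)$ is constant in $\tau$, and $L(w+\tau X)$ is a polynomial in $\tau$ of degree less than $N$.

**Proof.** By the constant rank theorem, $\nabla p$ maps a neighborhood of $w$ onto a submanifold, whose tangent space at $\nabla p(w')$ is $\operatorname{im}L(w')$. So $\operatorname{im}L$ is constant along each local fibre. Since $L$ is symmetric, so is $\ker L$, which is the tangent space of the fibre. The fibres are therefore open pieces of affine subspaces.

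Extend $X$ to a local holomorphic section $X(w')$ of $\ker L$. Then

$$\nabla p\big(w'+\tau X(w')\big)=\nabla p(w').$$

This holds for small $\tau$, and hence for all $\tau$ because $p$ is a polynomial. Differentiate at $w'=w$ and put $K=DX(w)$. We obtain $L(w+\tau X)(I+\tau K)=L(w)$, so for small $\tau$

$$L(w+\tau X)=\sum_{j\ge0}(-\tau)^jL(w)K^j.$$

The left side is a polynomial, so $L(w)K^j=0$ for large $j$. Since $\operatorname{im}K^j=\operatorname{im}K^N$ for all $j\ge N$, we have $L(w)K^N=0$. □

Let $\mathcal G=SO(n,\mathbb C)$. This is an irreducible variety, in which every nonempty open subset of the real group $SO(n)$ is Zariski dense. Write $\mathbb C(\mathcal G)$ for its field of rational functions.

**Definition 3.2.** Rotated program. A *rotated program of length $s$* is a straight-line program over $\mathbb C$ with free affine combinations and at most $s$ multiplications and divisions. Its inputs are the entries of $UHU^T$ and finitely many arbitrary functions $\theta_i(U)\in\mathbb C(\mathcal G)$. No divisor may vanish identically on $\mathcal G\times\mathrm{Sym}_n$.

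The inputs $\theta_i$ will represent the whole past of an iteration, however expensive it was. Keeping all values over a common denominator shows that the output is a quotient of polynomials of degree at most $2^s$ in $H$.

**Theorem 3.7.** Let $s\ge1$ and $36s<\underline R(r)$. If the output of a rotated program of length $s$ is a function $\varphi(H)$ that does not depend on $U$, then $\varphi$ is flat.

**Proof.** *Step 1: clearing denominators.* Let $\mathcal A=\mathbb C(\mathcal G)[H]$, and let $d_1,\dots,d_l$ be the successive divisors. For a sufficiently large integer $e$, define successively

$$\delta_i=d_i(\delta_1\cdots\delta_{i-1})^e.$$

By induction, $\delta_i\in\mathcal A$, and every value computed before the next division lies in $\mathcal A[1/(\delta_1\cdots\delta_i)]$. Thus a suitable power $F_0$ of $\delta_1\cdots\delta_l$ satisfies

$$0\ne F_0\in\mathcal A,\qquad F_1:=\varphi F_0\in\mathcal A .$$

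The function $F_0$ is a monomial in $d_1,\dots,d_l$. It can be formed with $l$ additional gates of the type $(a,d)\mapsto ad^M$, and $F_1$ needs one more gate. Hence each $F\in\{F_0,F_1\}$ has the form

$$F(U,H)=\mathfrak F\big(\theta(U),UHU^T\big),$$

where $\mathfrak F$ uses at most $3s$ gates. For generic $(U,H)$, Lemma 3.4 shows that $D^3\mathfrak F$ has rank at most $36s$.

*Step 2: differentiating the frame.* For $A,B\in\mathbb C^{m\times m}$ put

$$\Omega=PAZ^T-ZA^TP^T,\qquad \Xi=ZBP^T+PB^TZ^T.$$

Then $\Omega$ is skew-symmetric and $\Xi$ is symmetric. By (3.1),

$$[\Omega,\Xi]=P\big(AB+(AB)^T\big)P^T,\qquad [\Omega,\widehat Y]=0\quad(Y\in\mathrm{Sym}_m). \tag{3.6}$$

Let $\partial_\Omega$ denote the derivative along $\tau\mapsto Ue^{\tau\Omega}$ at $\tau=0$. Then

$$\partial_\Omega F=D\mathfrak F[\xi_\Omega],\qquad \xi_\Omega=\big(\partial_\Omega\theta,\ U[\Omega,H]U^T\big).$$

Differentiate this identity in $H$ along $\Xi$ and $\widehat Y$, and use $[\Omega,\widehat Y]=0$. We get

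$$D_H^2(\partial_\Omega F)[\Xi,\widehat Y]-D_H^2F\big[[\Omega,\Xi],\widehat Y\big]
=D^3\mathfrak F\big[\xi_\Omega,(0,U\Xi U^T),(0,U\widehat YU^T)\big]. \tag{3.7}$$

The three arguments on the right are linear in $A$, $B$ and $Y$, respectively. So the left side is a trilinear form in $(A,B,Y)$ of rank at most $36s$ for generic $(U,H)$. By continuity, it has border rank at most $36s$ for every $H$ and every $U$ at which the coefficients of $F$ are regular.

*Step 3: sending the frame to infinity.* Let $\lambda(\varepsilon)\in\mathcal G$ multiply the columns of $P$ by $\varepsilon$, multiply their complex conjugates by $\varepsilon^{-1}$, and fix the last $n-2m$ coordinate vectors. Then

$$\lambda(\varepsilon)\,\Omega\,\lambda(\varepsilon)^{-1}=\varepsilon\Omega . \tag{3.8}$$

Substitute $U=V\lambda(\varepsilon)$ and expand in $\varepsilon$ over the field $\mathbb C(\mathcal G)$ of functions of $V$. For some integer $v$,

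$$F_i\big(V\lambda(\varepsilon),H\big)=\varepsilon^v\widetilde F_i(V,\varepsilon,H),\qquad i=0,1,$$

where $\widetilde F_0$ is regular and nonzero at $\varepsilon=0$. The function $\widetilde F_1=\varphi\widetilde F_0$ is a polynomial in $H$. Its coefficients are also regular at $\varepsilon=0$, because $\varphi$ does not involve $V$ or $\varepsilon$.

Fix a generic $V$ and put $p_i(H)=\widetilde F_i(V,0,H)$. These are polynomials, with

$$p_0\ne0,\qquad\varphi=p_1/p_0. \tag{3.9}$$

This is where the independence of $\varphi$ from the frame is used.

By (3.8), $V\lambda(\varepsilon)e^{\tau\Omega}=Ve^{\tau\varepsilon\Omega}\lambda(\varepsilon)$. Therefore

$$(\partial_\Omega F_i)\big(V\lambda(\varepsilon),H\big)=\varepsilon^{v+1}(\partial_\Omega\widetilde F_i)(V,\varepsilon,H),$$

where the derivative on the right acts on $V$ and is regular at $\varepsilon=0$. Divide the left side of (3.7) by $\varepsilon^v$ and let $\varepsilon\to0$. Its first term disappears. Hence, for every $H$, the form

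$$(A,B,Y)\mapsto D^2p_i(H)\big[[\Omega,\Xi],\widehat Y\big] \tag{3.10}$$

has border rank at most $36s$.

Define $L_i(H):\mathrm{Sym}_m\to\mathrm{Sym}_m$ by

$$D^2p_i(H)[\widehat X,\widehat Y]=\operatorname{tr}\big(X\,L_i(H)Y\big).$$

By (3.6), the form (3.10) equals $2\operatorname{tr}\big(AB\,L_i(H)Y\big)$. Since $36s<\underline R(r)$, Lemma 3.5 applied to the image of $L_i(H)$ gives

$$\operatorname{rank}L_i(H)\le2m(r-1),\qquad i=0,1. \tag{3.11}$$

*Step 4: restricting to lines.* Take $H$ in the nonempty Zariski open set where $p_0\ne0$ and both $L_i$ have their maximal rank. Let

$$\mathcal N=\{X:\ L_i(H)X=0\ \text{ and }\ Dp_i(H)[\widehat X]=0\ \text{ for }i=0,1\}.$$

By (3.11), its codimension is at most $4m(r-1)+2\le4mr-m$.

Fix $X\in\mathcal N$ and apply Lemma 3.6 to the polynomials $Y\mapsto p_i(H+\widehat Y)$. Along the line $H+\tau\widehat X$, all derivatives $Dp_i[\widehat Y]$ are constant. In particular $Dp_i[\widehat X]$ stays zero, so $p_i$ is constant too. The second derivatives $D^2p_i[\widehat Y,\widehat Y]$ have degree less than $N$ in $\tau$.

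By (3.9) and the quotient rule, $D^2\varphi(H+\tau\widehat X)[\widehat Y,\widehat Y]$ is a polynomial of degree less than $N$. Its $N$-th derivative vanishes, which is (3.2). □

## 4 An efficiency analysis on the algorithm model

**Theorem 4.1.** There are absolute constants $C$ and $n_0$ with the following property. For each $n\ge n_0$ and $\delta>0$ there is a random function $f\in\mathcal F$ with $\|x^*\|\le\delta$, whose distribution does not depend on the method, such that:

(1) every invariant method satisfies $\Gamma(f,0)\le C\ln n/\underline R(n)$ almost surely;

(2) every method satisfies $\Gamma(f,0)\le C\ln n/Q_{\rm H}$ almost surely.

In particular, after enlarging $C$, every invariant method satisfies (1.2).

**Proof.** *Step 1: the function.* Fix a $C^3$ function $\chi$ that equals $1$ on $(-\infty,1/4]$, equals $0$ on $[1,\infty)$, and is a polynomial on $[1/4,1]$. Put

$$\kappa=2N+12,\qquad \rho_j=\rho_0^{\kappa^j},$$

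where $\rho_0>0$ is sufficiently small in terms of $n$ and $\delta$. Note that $\kappa\le n^2$. Let $E_0,E_1,\dots$ be independent and uniform on $\mathcal E$. Starting from $H_0$ and $z_0=0$, define

$$H_{j+1}=H_j+\rho_j^2E_j,\qquad z_{j+1}=z_j+\rho_j^4H_{j+1}^{-1}e_1 .$$

With $y=x-z_j$, define

$$u_j(x)=\chi\big(\|y\|^2/\rho_j^2\big)\Big(\tfrac12\rho_j^2\,y^TE_jy-\rho_j^4\,e_1^Ty\Big),\qquad
f_j(x)=\tfrac12x^TH_0x+\sum_{i<j}u_i(x).$$

Let $\mathbb B_j$ be the open ball with center $z_j$ and radius $\rho_j$, and let $\mathbb B_j'$ be the concentric open ball of half that radius. For small $\rho_0$ we have $\|H_j-H_0\|\le1/40$, and the closure of $\mathbb B_{j+1}$ lies in $\mathbb B_j'$. Completing the square shows by induction that

$$f_j(x)=\text{const}+\tfrac12(x-z_j)^TH_j(x-z_j)\qquad\text{on }\mathbb B_j. \tag{4.1}$$

Rescaling gives $\|D^iu_j\|=O(\rho_j^{4-i})$ for $i\le3$. Hence $f_j$ converges in $C^3$ to a function $f_\infty$, and all these functions lie in $\mathcal F$ when $\rho_0$ is small. The minimizer of $f_\infty$ is $z_\infty=\lim z_j$, which lies in every $\mathbb B'_j$.

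Let $U$ be uniform on $SO(n)$ and independent of the $E_j$. Put $f=f_\infty^U$, so that $x^*=Uz_\infty$.

*Step 2: fast stages.* Run a method on $(f,0)$. Let $k_j$ be the first index $k$ with $x^k\in U\mathbb B_j$, or $\infty$ if there is none. These indices are nondecreasing in $j$. Given an integer $S\ge1$, call stage $j$ *fast* if

$$k_{j+1}<\infty\qquad\text{and}\qquad W_{k_{j+1}}-W_{k_j}\le S .$$

We shall choose $S\ge c\,\underline R(n)$ in case (1), and $S\ge c\,Q_{\rm H}$ in case (2), with $c>0$ absolute. For these choices we prove that, for some $\Delta$ independent of $j$ and all large $j$,

$$\Pr\{\text{stage }j\text{ is fast}\}\le(2j+3)^{S+1}\cdot4n^2\rho_j^{2/(\Delta+n)}. \tag{4.2}$$

Condition on $E_0,\dots,E_{j-1}$, and write $t=\rho_j^2$ and $H=H_j+tE_j$. Until the evaluation at $x^{k_{j+1}}$ is requested, the run coincides with the run on $f_{j+1}^U$. So the event in (4.2) depends only on $(U,E_j)$, and we may study the latter run.

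*Step 3: records.* The boundaries of $\mathbb B_i$ and $\mathbb B_i'$, for $0\le i\le j$, divide $\mathbb R^n$ into $2j+3$ regions. We assign each sphere to the region outside it. The regions do not depend on $E_j$.

On each region, $f_{j+1}$ is a quadratic plus a polynomial cutoff times a quadratic. Outside $\mathbb B_j$ this formula does not involve $H$. Inside $\mathbb B_j$, by (4.1), the matrix $H$ enters $f^U_{j+1}$ only through

$$\tfrac12\,\chi\big(\|y\|^2/\rho_j^2\big)\,y^TUHU^Ty,\qquad y=x-Uz_j .$$

Two facts follow, for a point in a known region.

(a) The value, gradient and Hessian of $f_{j+1}^U$ can be computed with at most $c_1n^2$ multiplications from $x$, the entries of $UHU^T$, and polynomials in $U$. Here $c_1\ge1$ is an absolute integer.

(b) The value and gradient use $H$ only through one matrix-vector product.

A *record* $\pi$ is a path from the root to an evaluation node, together with the region containing $U^Tx$ for each earlier evaluation point $x$ on the path. There are countably many records. The set $A_\pi$ of pairs $(U,E_j)$ whose run follows $\pi$ is semialgebraic. We discard the records for which $A_\pi$ has measure zero.

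For every other record, $A_\pi$ has nonempty interior and so is Zariski dense. Thus the values along $\pi$ are given, almost everywhere on $A_\pi$, by rational functions of $(U,H)$, and no divisor vanishes identically. With $x$ the final point of $\pi$, define the rational function

$$\Phi_\pi(U,H)=\rho_j^{-4}(Ue_1)^T(x-Uz_j).$$

Suppose that stage $j$ is fast, and let $\pi$ be the record ending at $x^{k_{j+1}}$. Since this point is within $\rho_{j+1}$ of $Uz_{j+1}$,

$$|\Phi_\pi(U,H)-\psi(H)|\le\rho_{j+1}/\rho_j^4=t^{N+4}. \tag{4.3}$$

Split $\pi$ just before the evaluation at $x^{k_j}$. The values in the first part are rational functions of $U$ alone. The second part, without its final node, costs at most $S$. Every evaluation costs at least $n^2$, so by (a), $\Phi_\pi$ is the output of a rotated program of length $c_1S+n$. Its numerator and denominator have degree at most $\Delta=2^{c_1S+n}$ in $H$.

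For fixed $U$, the first part does not depend on $E_j$. The second part is determined by the outcomes of at most $S$ sign tests and choices of region. Hence, for fixed $U$, at most $(2j+3)^{S+1}$ records can occur in a fast stage.

*Step 4: flatness.* We show that, for each of these records, $\Phi_\pi(U,\cdot)$ is flat for almost every $U$.

In case (1), take

$$s=\lfloor\underline R(r)/37\rfloor,\qquad S=\lfloor(s-n)/c_1\rfloor.$$

Since $n\le96r$, (2.1) gives $S\ge c\,\underline R(n)$ for $n\ge n_0$. Let $k$ be the index of the final point $x$ of $\pi$. By invariance, on $A_\pi$ the vector $U^Tx$ is the point with index $k$ in the run on $(f_{j+1},0)$, which does not depend on $U$. Thus the rational function $\Phi_\pi$ is independent of $U$ on an open set, and hence everywhere. Its program has length at most $s$, so it is flat by Theorem 3.7.

In case (2), take $S=\lfloor Q_{\rm H}/50\rfloor$. The second part of $\pi$, without its final node, contains no Hessian evaluation. It contains at most $S/Q_{\rm g}\le n/50\le2r$ gradient evaluations. By (b) and Lemma 3.3, $\Phi_\pi(U,\cdot)$ is flat for almost every $U$.

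For large $j$ we have $t\le t_0(n,\Delta)$. For almost every $U$ and each relevant record, Lemma 3.2 then bounds the probability of (4.3) over $E_j$ by $4n^2t^{1/(\Delta+n)}$. Summing over the records and integrating gives (4.2).

*Step 5: the rate.* The right side of (4.2) is summable, because $\rho_j$ decreases doubly exponentially. By the Borel–Cantelli lemma, almost surely there is $j_0$ such that no stage $j\ge j_0$ is fast. Then $W_{k_j}\ge(j-j_0)S$ whenever $j\ge j_0$ and $k_j<\infty$.

Given a point $x^k$ of the run, put $j=j_0+\lfloor W_k/S\rfloor+1$. Then $k<k_j$, so $x^k\notin U\mathbb B_j$. Since $x^*\in U\mathbb B'_j$,

$$\|x^k-x^*\|\ge\tfrac12\rho_j\ge\tfrac12\,\rho_0^{\,\kappa^{\,j_0+1+W_k/S}}. \tag{4.4}$$

In particular, the run never reaches $x^*$, and

$$\Gamma(f,0)\le\frac{\ln\kappa}{S}\le\frac{2\ln n}{S}.$$

This proves (1) and (2). Since $\delta$ is arbitrary, the two bounds together give (1.2). □

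**Remark.** The distribution of $f$ does not depend on the method, so the theorem also holds for a method chosen at random from the relevant class.

The proof also allows a method to read auxiliary vectors $v$ and matrices $M$, supplied as $Uv$ and $UMU^T$. Invariance is then required with these data rotated too, and products with their entries are charged. Their entries simply join the inputs $\theta_i(U)$. This covers invariant methods with standard Gaussian sketching vectors, whose distribution is unchanged by the rotation.

## 5 A concrete algorithm and comparison of efficiencies

Suppose that real $n\times n$ matrices can be multiplied in $O(n^\beta)$ arithmetic operations, where $2<\beta\le3$. Positive definite matrices can then be inverted in $O(n^\beta)$ operations by block elimination [21]. The following is Shamanskii's method [2] with this inversion.

**Algorithm S**

Put $l=\lceil(n^\beta+Q_{\rm H})/Q_{\rm g}\rceil$ and $y_0=x^0$.

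Step 1. Evaluate $\nabla f(y_0)$ and $\nabla^2f(y_0)$, and compute $M=\nabla^2f(y_0)^{-1}$.

Step 2. For $i=0,\dots,l-1$, set $y_{i+1}=y_i-M\nabla f(y_i)$.

Step 3. Set $y_0:=y_l$ and go to Step 1.

**Theorem 5.1.** Algorithm S is invariant, and for a constant $c>0$ depending only on the multiplication algorithm,

$$\Gamma\ge\frac{c\,\ln(1+l)}{n^\beta+Q_{\rm H}}.$$

This remains true if all arithmetic operations are charged.

**Proof.** Invariance is immediate. Put $\epsilon_i=\|y_i-x^*\|$. Since $\|M\|\le4$, the Lipschitz condition gives

$$\epsilon_{i+1}\le4(\epsilon_0+\epsilon_i)\epsilon_i.$$

If $\epsilon_0<1/8$, induction yields $8\epsilon_l\le(8\epsilon_0)^{l+1}$. A cycle thus has order at least $l+1$. Its cost is $O(n^\beta+Q_{\rm H}+lQ_{\rm g})=O(n^\beta+Q_{\rm H})$. □

Let $\Gamma^*(n)$ be the supremum of the efficiencies of invariant methods in dimension $n$.

**Theorem 5.2.** Let $n^2\le Q_{\rm g}\le Q_{\rm H}\le nQ_{\rm g}$ and $n\to\infty$.

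(1) We have

$$\Gamma^*(n)=\frac{n^{o(1)}}{n^\omega+Q_{\rm H}}.$$

In particular, when $Q_{\rm g}=Q_{\rm H}=n^2$, invariant methods can double the number of correct digits at amortized cost $n^{2+o(1)}$ if and only if $\omega=2$.

(2) Let $Q_{\rm g}=Q_{\rm H}=n^2$ and $2<\beta\le3$. If matrices can be multiplied in $O(n^\beta)$ operations, then $\Gamma^*(n)\ge c\ln n/n^\beta$ for some $c>0$. Conversely, if $\Gamma^*(n)\ge a_n\ln n/n^\beta$ with $a_n>0$, then $\underline R(n)\le Cn^\beta/a_n$.

(3) Let $Q_{\rm H}=\mu nQ_{\rm g}$, with $\mu\in(0,1]$ fixed. Let $v^{\rm N}=\ln2/(Q_{\rm H}+Q_{\rm CF})$ be the guaranteed efficiency of Newton's method, where $Q_{\rm CF}=n^3/6+O(n^2)$ is the cost of a Cholesky solve. Then the supremum of $\Gamma/v^{\rm N}$ over all methods, invariant or not, is $\Theta(\ln n)$.

**Proof.** For (1), the upper bound is (1.2). The lower bound follows from Theorem 5.1 with $\beta$ arbitrarily close to $\omega$.

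For (2), we have $l\ge n^{\beta-2}$, so Theorem 5.1 gives the first assertion. The converse is Theorem 4.1(1).

For (3), we have $Q_{\rm H}\ge\mu n^3$, and hence $v^{\rm N}=\Theta(1/Q_{\rm H})$. Theorem 4.1(2) gives the upper bound. Theorem 5.1 with $\beta=3$ has $l\ge\mu n$ and gives the lower bound. □

Part (3) concerns the cost relation of [5, Theorem 5.6]. It shows that, for $Q_{\rm g}\ge n^2$, the growth rate $\ln n$ obtained there cannot be improved.

## 6 Conclusion

For invariant rational iterations, the linear algebra of Newton's method can be amortized but cannot be removed. On suitable well-conditioned problems, such a method must spend an amount of work comparable to the border rank of matrix multiplication for every $O(\ln n)$ doublings of the number of correct digits. Hessian reuse follows the same schedule, with one matrix inversion in each period. Since gradient systems are special nonlinear systems, the lower bounds also apply to the corresponding methods for equations.

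Two questions remain. The first is whether Theorem 4.1(1) holds without invariance. Our proof needs invariance in (3.9), where the computed function must survive the passage of the frame to infinity. The second is whether $\underline R(n)$ can be replaced by the exact cost of matrix multiplication. For $\omega>2$ and $Q_{\rm g}=Q_{\rm H}=n^2$, this is the main gap between the exponent determined here and the precise order of $\Gamma^*(n)$.
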